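# Computing bounds below the sample dispersion for kernel-based policy evaluation from random transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This report estimates the $T$-stage return of a deterministic Lipschitz system from transitions whose states are drawn independently from a known $d$-dimensional law. With $n$ transitions per action, earlier error bounds are at least of order $Tn^{-1/d}$. For a given initial state and a system that forgets perturbations at a geometric rate $\lambda<1$, a corrected kernel-based estimator has a root mean square error smaller by the factor $\exp\sqrt{(2/d)\log(1/\lambda)\log N}$, up to logarithms. Here $N$ is a computable count of the neighbourhoods visited by the trajectory, equal to $T$ if no action is repeated. On the cube, this factor is optimal in the worst case, up to logarithms. For a fixed horizon and a random initial state whose successive laws stay spread out, the mean return is estimated with a gain polynomial in $n$, whatever the Lipschitz constant.

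## 1 Introduction

This report studies how accurately the return of a policy can be estimated from one-step transitions of an unknown deterministic Lipschitz system. It treats the two settings of Fonteneau, Murphy, Wehenkel and Ernst [1]: open-loop sequences from a finite action set (Section 3), and Lipschitz feedback policies with continuous actions (Section 4).

The main theorem of [1] bounds the error of the kernel-based estimator of [2] by a multiple of the bandwidth. This multiple is at least $L_\rho T$, where $L_\rho$ is the Lipschitz constant of the reward (its printed value needs a correction, see Remark 3.5). The bandwidth must reach the nearest sampled state, so the bound is at least of order $L_\rho Tn^{-1/d}$. The other guarantees known to us have the same limit. Those of [3, 4, 5, 6] are governed by the dispersion of the sample, and those of [7] by the worst one-step error of a model.

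We go below this limit when the sampled states are independent and their law is known.

- **Given initial state.** Theorem 3.10 gives a computable bound for every Lipschitz system. If perturbations decay like $\lambda^j$ with $\lambda<1$, the bound is, up to logarithmic factors,
$$L_\rho\,T\,n^{-1/d}\exp\Big(-\sqrt{\tfrac2d\log\tfrac1\lambda\,\log N}\Big),$$
where $N$ measures the spread of the trajectory (Theorem 3.11). On the cube, a lower bound for all estimators matches it, including the constant in the exponent (Theorem 3.12).
- **Random initial state.** Suppose that $T$ is fixed and that the law of each state gives mass $O(r^\alpha)$ to balls of radius $r$. For any Lipschitz constant $L_f$ of the dynamics, the mean return is estimated at the rate $n^{-\gamma}$, where $\gamma=\frac1d\cdot\frac{dT+2}{dT+2-\alpha}$ (Theorem 3.16). On the cube with distinct actions, this rate is minimax for $d\ge3$, $T\geq 2$, $L_f>1$ and $\alpha\in\{1,\dots,d\}$ (Theorem 3.17).

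These guarantees concern a system fixed before the sample is drawn, and the estimator differs from that of [1]. Remark 3.14 shows that both changes are necessary. For a given initial state the gain is asymptotic, and none is claimed without forgetting.

Several ingredients are known. Broken trajectories come from [3, 4]. Correcting a first estimate by inverse-probability weights goes back to [8] and underlies doubly robust evaluation [9]. For a single integral, the rate $n^{-1/d-1/2}$ is due to Bakhvalov [10], and [11] attains it with nearest neighbours. Smoothing below the sample spacing, and lower bounds built from correlated signs, appear in functional estimation [12, 13].

## 2 Problem statement

The system evolves over $T\ge2$ stages according to
$$x_{t+1}=f(x_t,u_t),\qquad t=0,\dots,T-1 .$$
States lie in a Borel subset $\mathcal X$ of a separable normed space, and actions lie in a set $\mathcal U$. The dynamics $f$ and the reward function $\rho$ are observed only through transitions $(x^l,u^l,r^l,y^l)$, where $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$.

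**Definition 2.1 ($T$-stage return).** The return of the evaluated policy from $x_0$ is
$$J(x_0)=\sum_{t=0}^{T-1}\rho(x_t,u_t).$$

**Definition 2.2 ($d$-regular law).** Let $d\ge1$. A probability $\nu$ on a set of diameter at most $1$ is $d$-regular if $\nu(B(z,r))\ge r^d$ for every point $z$ of the set and every $r\in(0,1]$, where $B(z,r)$ is the closed ball.

By homothety, the uniform law on a convex body of $\mathbb R^d$ is $d$-regular for any norm in which the diameter is at most $1$. The *cube setting* means $\mathcal X=[0,1]^d$ with the maximum norm and the uniform law.

## 3 Finite action space and open-loop control policy

Here $\mathcal U$ is finite and the policy is a sequence $(u_0,\dots,u_{T-1})$. For $i\le t$, let $F_{i,t}$ send a state at time $i$ to the state it reaches at time $t$.

**Assumption 3.1 (Lipschitz continuity).** For each $u$, the maps $f(\cdot,u)$ and $\rho(\cdot,u)$ have Lipschitz constants $L_f$ and $L_\rho$. Each $F_{i,t}$ has Lipschitz constant $\Lambda_{t-i}$. These constants are known.

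The choice $\Lambda_j=L_f^j$ is always valid. We write
$$S=\sum_{j=0}^{T-1}\Lambda_j,\qquad C_j=L_\rho(T-j)\Lambda_j,\qquad \beta=\sum_{j=0}^{T-1}C_j .$$

**Assumption 3.2 (Random sample).** There are $n$ transitions for each action. All their states $x^l$ are independent, with a known $d$-regular law $\nu$ on $\mathcal X$.

### 3.1 Kernel-based policy evaluation

**Definition 3.3 (Broken trajectory).** A broken trajectory from $x_0$ is a sequence of states $\tilde x_0,\dots,\tilde x_t$. Its gaps are $\delta_0=\|\tilde x_0-x_0\|$ and $\delta_i=\|\tilde x_i-f(\tilde x_{i-1},u_{i-1})\|$ for $i\ge1$.

The first lemma is standard (compare [3, 7]).

**Lemma 3.4.** Every broken trajectory satisfies $\|\tilde x_t-x_t\|\le\sum_{i=0}^t\Lambda_{t-i}\delta_i$.

**Proof.** Consider the points $x_t=F_{0,t}(x_0),\ F_{0,t}(\tilde x_0),\ F_{1,t}(\tilde x_1),\dots,F_{t,t}(\tilde x_t)=\tilde x_t$. Since $F_{i-1,t}(\tilde x_{i-1})=F_{i,t}(f(\tilde x_{i-1},u_{i-1}))$, their successive distances are at most $\Lambda_{t-i}\delta_i$, for $i=0,\dots,t$. ∎

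With bandwidth $b$, the estimator of [1] averages reward sums along broken trajectories whose gaps are at most $b$. Its error is therefore at most $\beta b$, which is our benchmark.

**Remark 3.5.** Theorem 3.8 of [1] states the constant $\sum_t(L_\rho+L_kL_fA_\rho(T-t-1))$ in place of our $\beta$. There $A_\rho$ bounds $|\rho|$, and $L_k$ is the largest Lipschitz constant of a normalised weight. Equation (35) of [1] omits a sum over the sample, and the statement can fail.

Take $\mathcal X=[0,1]$, one action, $T=2$, $\rho(x)=x$, $f(x)=\min(1,12x)$ and $x_0=0$, so that $J=0$. Use the mother kernel $(1-s)_+$ with $b=1/12$ on finer and finer regular grids. Then $L_k\to0$, and the stated bound tends to $2b$. The weighted mean of the sampled states at $0$ tends to $b/3$, and the one-stage estimate at $y$ is at least $y-b$. The estimator is thus asymptotically at least $13b/3-b>2b$.

Our estimator has two parts. The first is a *pilot* built from a set $\mathcal P$ holding the first $\lceil n/2\rceil$ transitions of each action. Put $\hat x_0=x_0$. At time $t$, select the transition $l\in\mathcal P$ with action $u_t$ whose state is nearest to $\hat x_t$, breaking ties by index. Put $\hat r_t=r^l$ and $\hat x_{t+1}=y^l$. The selected states form a broken trajectory.

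Using only $\mathcal P$, choose:

- a bound $b\in(0,1]$ on the gaps of the pilot;
- a depth $k$ with $1\le k\le n/2$;
- bandwidths $a_0,\dots,a_{k-1}\in(0,1]$.

Put $a_j=b$ for $j\ge k$. From the remaining transitions, form disjoint folds $\mathcal F_0,\dots,\mathcal F_{k-1}$, each with $m=\lfloor n/(2k)\rfloor$ transitions per action. For $l\in\mathcal F_j$, define
$$w_l(x,u)=\frac{\mathbb I\{u^l=u,\ \|x^l-x\|\le a_j\}}{m\,\nu(B(x,a_j))}.$$
The weights of a fold sum to one only in expectation. This allows bandwidths so small that most balls contain no sampled state.

**Definition 3.6 (Corrected kernel-based estimator).** For each $t$, put $s=\max(0,t-k+1)$ and
$$g_{t,t}(x)=\sum_{l\in\mathcal F_0}w_l(x,u_t)(r^l-\hat r_t),\qquad 
g_{i,t}(x)=\sum_{l\in\mathcal F_{t-i}}w_l(x,u_i)\,g_{i+1,t}(y^l)\quad(s\le i<t).$$
With $Y_{x_0,t}=g_{s,t}(\hat x_s)$, the estimator is
$$\mathfrak K(x_0)=\sum_{t=0}^{T-1}\big(\hat r_t+Y_{x_0,t}\big).$$

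Write $\omega=(x_0,t)$. Unrolling the recursion expresses $Y_\omega$ as a sum over *chains* $(l_s,\dots,l_t)$ with $l_i\in\mathcal F_{t-i}$. Each term is a product of weights times $r^{l_t}-\hat r_t$.

Call a broken trajectory $\tilde x_0,\dots,\tilde x_t$ *admissible for $\omega$* if it follows the states selected by the pilot before time $s$, and $\delta_i\le a_{t-i}$ for $s\le i\le t$. This notion does not depend on the folds. Every chain of positive weight extends the pilot to an admissible broken trajectory. We denote by $\mathbb E_0$ and $\mathrm{Var}_0$ the mean and variance given $\mathcal P$.

**Lemma 3.7.** For every $\omega=(x_0,t)$,
$$\big|\hat r_t+\mathbb E_0Y_\omega-\rho(x_t,u_t)\big|\le L_\rho\sum_{j=0}^t\Lambda_ja_j .$$

**Proof.** For fixed $x$, $u$ and bounded $\varphi$, the mean of $\sum_{l\in\mathcal F_j}w_l(x,u)\varphi(x^l)$ is the $\nu$-average of $\varphi$ over $B(x,a_j)$. The recursion uses each fold at most once, and the folds are independent. Integrating them out in turn gives
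$$\hat r_t+\mathbb E_0Y_\omega=\mathbb E_0\,\rho(\tilde x_t,u_t).$$
Here $\tilde x_s$ is drawn from $\nu$ conditioned on $B(\hat x_s,a_{t-s})$, and each later $\tilde x_i$ from $\nu$ conditioned on $B(f(\tilde x_{i-1},u_{i-1}),a_{t-i})$. These states extend the pilot to an admissible broken trajectory, so Lemma 3.4 applies. ∎

Say that $\omega=(x_0,t)$ and $\omega'=(x_0',t')$ *meet at lag* $j\le\min(t,t')$ if the following two conditions hold:

- $u_{t-j}=u_{t'-j}$;
- some state occurs at time $t-j$ in a broken trajectory admissible for $\omega$, and at time $t'-j$ in one admissible for $\omega'$.

Put
$$\Pi=\prod_{j=0}^{k-1}\Big(1+\frac1{m\,a_j^d}\Big).$$

**Lemma 3.8.** Fix $\mathcal P$, and let $\pi$ be a finite measure on the pairs $\omega$. Suppose that $|\rho(\tilde x_t,u_t)-\hat r_t|\le e_\omega$ for every broken trajectory admissible for $\omega$. Let $D_j$ be a measurable set containing all pairs that meet at lag $j$. Then
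$$\mathrm{Var}_0\int Y_\omega\,d\pi(\omega)\le\Pi\sum_{j=0}^{k-1}\iint_{D_j}e_\omega e_{\omega'}\,d\pi(\omega)\,d\pi(\omega').$$

**Proof.** Let $W_\omega$ be the total weight of the chains of $\omega$. It equals $W_s(\hat x_s)$, where $W_{t+1}\equiv1$ and
$$W_i(x)=\sum_{l\in\mathcal F_{t-i}}w_l(x,u_i)W_{i+1}(y^l).$$
The function $W_{i+1}$ is independent of $\mathcal F_{t-i}$. Conditioning on this fold and using the Cauchy–Schwarz inequality,
$$\mathbb E_0W_i(x)^2\le\mathbb E_0\Big(\sum_{l\in\mathcal F_{t-i}}w_l(x,u_i)\Big)^2\ \sup_y\mathbb E_0W_{i+1}(y)^2 .$$
The sum of weights is a binomial variable divided by its mean, and this mean is at least $ma_{t-i}^d$. Its second moment is thus at most $1+1/(ma_{t-i}^d)$. Hence $\mathbb E_0W_\omega^2\le\Pi$, and so $\mathbb E_0W_\omega W_{\omega'}\le\Pi$.

Let $Y_\omega^l$ and $W_\omega^l$ be the contributions of the chains through transition $l$. The difference $Y_\omega-Y_\omega^l$ does not depend on that transition. The Efron–Stein inequality [14, Theorem 3.1] states that a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_l\mathbb E(Z-Z_l)^2$ whenever $Z_l$ does not depend on the $l$-th variable. Since $|Y_\omega^l|\le e_\omega W_\omega^l$, it gives
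$$\mathrm{Var}_0\int Y_\omega\,d\pi\le\sum_{j=0}^{k-1}\iint e_\omega e_{\omega'}\ \mathbb E_0\sum_{l\in\mathcal F_j}W_\omega^lW_{\omega'}^l\ d\pi\,d\pi .$$
The inner sum vanishes outside $D_j$, and it never exceeds $W_\omega W_{\omega'}$. ∎

**Definition 3.9 (Spread of the trajectory).** The number $N\in[1,T]$ is defined by
$$\frac{T^2}{N}=\#\big\{(t,t')\in\{0,\dots,T-1\}^2:\ u_t=u_{t'},\ \|\hat x_t-\hat x_{t'}\|\le4Sb\big\}.$$

It is computed from the pilot. If no action occurs more than $T/P$ times, then $N\ge P$ for every system.

The spread can also be large with two actions. Take $f(x,u)=(x+u)/2$ on $[0,1]$ with $u\in\{0,1\}$, and a de Bruijn sequence of length $T=2^p$. From time $p$ on, the states lie in distinct dyadic intervals of length $1/T$. By Lemma 3.4 with $\Lambda_j=2^{-j}$, the pairs counted above have $|x_t-x_{t'}|\le12b$. Hence $N\ge T/(p+2+24bT)$.

**Theorem 3.10 (Bounds on the return of a sequence).** Under Assumptions 3.1 and 3.2, if $a_j\le b$ for all $j$, then
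$$\big(\mathbb E_0|\mathfrak K(x_0)-J(x_0)|^2\big)^{1/2}\le\sum_{j=0}^{T-1}C_ja_j+2L_\rho TSb\sqrt{\frac{k\,\Pi}{N}}. \tag{1}$$
After its last term is divided by $\sqrt\delta$, the right-hand side bounds $|\mathfrak K(x_0)-J(x_0)|$ with probability at least $1-\delta$.

**Proof.** Summing Lemma 3.7 over $t$ bounds the bias by $\sum_jC_ja_j$.

By Lemma 3.4, every broken trajectory with gaps at most $b$ stays within $Sb$ of the true trajectory. The points $\hat x_t$ do too, as one sees by taking the last gap equal to zero. We may therefore take $e_\omega=2L_\rho Sb$.

If $(x_0,t)$ and $(x_0,t')$ meet at lag $j$, then $u_{t-j}=u_{t'-j}$ and $\|\hat x_{t-j}-\hat x_{t'-j}\|\le4Sb$. For each $j$, at most $T^2/N$ pairs satisfy these conditions. Lemma 3.8, with the counting measure on times, bounds the variance by $(2L_\rho Sb)^2k\Pi T^2/N$. This proves (1), and Chebyshev's inequality proves the last claim. ∎

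The first term of (1) is the benchmark $\beta b$, with $b$ replaced by $a_j$ at the $k$ most recent lags. One may also project $\mathfrak K(x_0)$ onto the interval of radius $\beta b$ around $\sum_t\hat r_t$, which contains $J(x_0)$. This never increases the error, and keeps it at most $2\beta b$ for every sample.

We now choose the parameters for systems that forget perturbations. For $0<\lambda<1$, put
$$\kappa(N)=\sqrt{\frac{2\log N}{d\log(1/\lambda)}},\qquad\text{so that}\qquad\lambda^{\kappa(N)}=\exp\Big(-\sqrt{\tfrac2d\log\tfrac1\lambda\,\log N}\Big).$$

**Theorem 3.11 (Bounds under geometric forgetting).** Let Assumptions 3.1 and 3.2 hold with $\Lambda_j=M\lambda^j$, where $M\ge1$ and $0<\lambda<1$. Put $q=\lceil\kappa(T)\rceil$ and suppose that $n\ge4q^2$. Let $b$ be the maximum of $(4q^2/n)^{1/d}$ and the gaps of the pilot. Take $k=\lfloor\kappa(N)\rfloor-3$ and $a_j=b\lambda^{k-j}$ for $j<k$, using the pilot alone if $k\le0$. Then
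$$\big(\mathbb E_0|\mathfrak K(x_0)-J(x_0)|^2\big)^{1/2}\le\frac{3M}{\lambda^4(1-\lambda)}\,L_\rho Tb\,(\kappa(N)+1)\,\lambda^{\kappa(N)}. \tag{2}$$
Moreover, for a constant $C=C(d,\lambda)$, one has $b\le C(\log(nT)/n)^{1/d}$ with probability at least $1-1/(nT)$.

**Proof.** Put $\bar\beta=L_\rho TM/(1-\lambda)$, so that $\beta\le L_\rho TS\le\bar\beta$.

- Let $k\le0$. Then $\kappa(N)<4$ and the pilot errs by at most $\bar\beta b$, which implies (2).
- Let $k\ge1$. The first term of (1) is at most
$$L_\rho TMb\,\lambda^k\Big(k+\frac1{1-\lambda}\Big)\le(k+1)\lambda^k\bar\beta b.$$
Since $m\ge n/(4k)$ and $k\le q$, we have $mb^d\ge k$. Therefore
$$\Pi\le\prod_{i=1}^k(1+\lambda^{-di}/k)\le e\,\lambda^{-dk(k+1)/2}.$$
Also $N\ge\lambda^{-d(k+3)^2/2}\ge\lambda^{-dk(k+1)/2-2k}$. The second term of (1) is thus at most $2\sqrt{ek}\,\lambda^k\bar\beta b$. The total is at most $3(k+1)\lambda^k\bar\beta b$, and $\kappa(N)-4\le k\le\kappa(N)$ gives (2).

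It remains to bound $b$. For $r\le1$, take a maximal set of states at pairwise distances greater than $r$. It has at most $(2/r)^d$ points, because the balls of radius $r/2$ around them are disjoint. The balls of radius $r$ cover $\mathcal X$. For a given action, each of them contains no state of $\mathcal P$ with probability at most $e^{-nr^d/2}$. So some gap exceeds $2r$ with probability at most $T(2/r)^de^{-nr^d/2}$.

Take $r^d$ to be a large multiple of $\log(nT)/n$; the claim is trivial if this exceeds $1$. Since $q^2=O(\log T)$, the bound on $b$ follows. ∎

### 3.2 Optimality of the bounds

The lower bounds compare two priors on the system (see [15, Chapter 2]). In the first one, the return depends on products of $k$ signs, each of which is visible only in a small region.

**Theorem 3.12 (Lower bound for a given initial state).** In the cube setting, let $x_0$ be the centre of the cube and let $0<\lambda<1$. Let the policy repeat a list of $P$ distinct actions $T/P$ times, where $P\ge\kappa(P)+2$. For every estimator, there is a system with Lipschitz constants $L_f=\lambda$ and $L_\rho$ on which the error is at least
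$$\frac{\lambda^2}{16\,(\kappa(P)+2)}\,L_\rho T\,n^{-1/d}\,\lambda^{\kappa(P)} \tag{3}$$
with probability at least $1/4$.

**Proof.** Put $k=\lceil\kappa(P)\rceil+1$, so that $2\le k\le\kappa(P)+2\le P$. Let $v$ be the first basis vector and $r_i=\lambda^in^{-1/d}/8$. Define $\psi_1(x)=(r_1-\|x-x_0\|)_+$ and, for $2\le i\le k$,
$$\psi_i(x)=(r_i-\|x-x_0-r_iv\|)_+-(r_i-\|x-x_0+r_iv\|)_+ .$$
A sum of cones $\pm(r-\|\cdot-p\|)_+$ is $1$-Lipschitz if any two centres are at least the sum of their radii apart. Indeed, for $x$ and $x'$ under two different cones, the values differ by at most $r-\|x-p\|+r'-\|x'-p'\|\le\|x-x'\|$. The other cases involve a single cone. So each $\psi_i$ is $1$-Lipschitz.

Cut the list into $\lfloor P/k\rfloor$ blocks of $k$ consecutive actions. Give each block signs $s_1,\dots,s_k\in\{-1,1\}$. For the $i$-th action $u$ of the block, set
$$f(x,u)=x_0+s_i\lambda\psi_i(x)v,\quad\rho(x,u)=0\qquad\text{if }i<k,$$
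$$f(x,u)=x_0,\quad\rho(x,u)=s_kL_\rho\psi_k(x)\qquad\text{if }i=k.$$
All other actions lead to $x_0$ with zero reward.

Each block is entered at $x_0$. By induction, the state before its $i$-th action is $x_0+s_1\cdots s_{i-1}r_iv$ for $i\ge2$. The block therefore earns $L_\rho r_k\,s_1\cdots s_k$.

Under the prior $\mathbb P_\pm$, the blocks are independent, and the signs of each are uniform subject to having product $\pm1$. The return is then $\pm\Delta$, where
$$\Delta=\frac TP\Big\lfloor\frac Pk\Big\rfloor L_\rho r_k\ge\frac{TL_\rho r_k}{2k}.$$
This is at least (3).

Call a block *exposed* if, for every $i$, its $i$-th action has a sampled state at which $\psi_i\ne0$. For one $i$, this has probability at most $2n(2r_i)^d\le\lambda^{di}$. By independence, some block is exposed with probability at most
$$\frac Pk\,\lambda^{dk(k+1)/2}\le\frac1k\le\frac12 .$$

Condition on sampled states that expose no block. In each block, choose a position whose function vanishes at all the sampled states of its action, and flip its sign. This maps $\mathbb P_+$ to $\mathbb P_-$ and changes no observation. Every estimator $\hat J$ therefore satisfies
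$$\mathbb P_+(\hat J\le0)+\mathbb P_-(\hat J>0)\ge\tfrac12 .$$
So it errs by at least $\Delta$ with probability at least $1/4$ on some system. ∎

**Corollary 3.13 (Minimax error without repeated actions).** In the setting of Theorem 3.12, let $P=T$ and $n\ge4\lceil\kappa(T)\rceil^2$. Let $\mathcal R$ be the minimax root mean square error over systems with constants $L_f=\lambda$ and $L_\rho>0$. For positive constants $c,C$ depending only on $d$ and $\lambda$,
$$c\,(\log T)^{-1/2}\le\frac{\mathcal R}{L_\rho T\,n^{-1/d}\,\lambda^{\kappa(T)}}\le C\,(\log T)^{1/2+1/d}.$$

**Proof.** The lower bound follows from Theorem 3.12. For the upper bound, note that $N=T$ and that $\hat x_t$ is independent of the transitions with action $u_t$. Some gap therefore exceeds $r$ with probability at most $Te^{-nr^d/2}$. Integration gives $\mathbb Eb^2\le C(\log T/n)^{2/d}$, and (2) with $M=1$ concludes. ∎

**Remark 3.14.** Consider the cube setting with distinct actions.

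*No guarantee that holds for all systems at once beats the order $L_\rho Tn^{-1/d}$.* Put $r=n^{-1/d}/4$. By volume, whatever the sample, some point $p_t$ is farther than $r$ from all the states sampled with $u_t$. For $t\ge1$, set $f(\cdot,u_{t-1})\equiv p_t$ and $\rho(\cdot,u_t)=\pm L_\rho(r-\|\cdot-p_t\|)_+$, with $\rho(\cdot,u_0)=0$. The two systems yield the same sample, and their returns are $\pm L_\rho(T-1)r$.

*The estimator of [1] does not beat this order on a random sample, for any bandwidth.* Take $f\equiv x_0$ and $\rho=L_\rho\|\cdot-x_0\|$, so that $J=0$. For each action, with probability at least $1/2$, all sampled rewards exceed $L_\rho r$. The expected estimate is at least $L_\rho Tr/2$.

### 3.3 Random initial state

Now let $x_0$ have a known law $\mu$, and let the target be $\bar J=\int J\,d\mu$. The horizon is fixed and $L_f$ is arbitrary.

**Assumption 3.15 (Spread of the states).** For a known $\alpha\in[0,d]$ and a constant $C_\mu$, the law $\mu_t$ of $x_t$ satisfies $\mu_t(B(x,r))\le C_\mu r^\alpha$ for all $x$, all $r>0$ and all $t<T$.

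For $\alpha=0$ this is no restriction. In the cube setting, bounded densities give $\alpha=d$. Put
$$\gamma=\frac1d\cdot\frac{dT+2}{dT+2-\alpha}.$$
This exceeds $1/d$ whenever $\alpha>0$. It equals $\frac1d+\frac1{d(T-1)+2}$ when $\alpha=d$.

We use Definition 3.6 with $k=T$ and all bandwidths equal to $\varepsilon=n^{-\gamma}$. We also take $T$ disjoint parts of $\mathcal P$, each with $m$ transitions per action, and let the pilot use a fresh part at each stage.

**Theorem 3.16 (Bounds on the mean return).** Under Assumptions 3.1, 3.2 and 3.15, for $n\ge2T$,
$$\Big(\mathbb E\Big|\int\mathfrak K\,d\mu-\bar J\Big|^2\Big)^{1/2}\le Cn^{-\gamma},$$
where $C$ depends only on $T,d,L_f,L_\rho$ and $C_\mu$.

**Proof.** Take $\Lambda_j=L_f^j$. By Lemma 3.7, the bias given $\mathcal P$ is at most $\beta\varepsilon$.

Let $b(x_0)$ be the largest gap of the pilot started at $x_0$. It exceeds $r$ with probability at most $Te^{-mr^d}$, so $\mathbb E\,b(x_0)^2\le Cn^{-2/d}$.

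Fix $t$, and apply Lemma 3.8 with the measure $\mu$ on initial states and $e_\omega=L_\rho S(\varepsilon+b(x_0))$. Since $\varepsilon\le n^{-1/d}$, we have
$$\mathbb E\,e_\omega e_{\omega'}\le Cn^{-2/d},\qquad\Pi\le C(n\varepsilon^d)^{-T}.$$
Because $k=T$, admissible broken trajectories have all their gaps at most $\varepsilon$. So $D_j$ can be the set of pairs whose true states at time $t-j$ are within $2S\varepsilon$ of each other. This set is not random, and its $\mu\otimes\mu$-measure is at most $C\varepsilon^\alpha$. Hence
$$\mathbb E\,\mathrm{Var}_0\int Y_{x_0,t}\,d\mu(x_0)\le Cn^{-2/d}(n\varepsilon^d)^{-T}\varepsilon^\alpha=C\varepsilon^2 .$$
Summing the standard deviations over $t$ concludes. ∎

**Theorem 3.17 (Lower bound for the mean return).** In the cube setting, let $d\ge3$, $\alpha\in\{1,\dots,d\}$, $L_f>1$, $L_\rho>0$ and $C_\mu>2^\alpha$. Let the $T\ge2$ actions be distinct, and let $\mu$ be uniform on $E=[0,1]^\alpha\times\{1/2\}^{d-\alpha}$. There is $c>0$ such that the following holds for all large $n$. Every estimator of $\bar J$ errs by at least $cn^{-\gamma}$, with probability at least $1/4$, on some system that has these Lipschitz constants and satisfies Assumption 3.15.

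**Proof.** Constants do not depend on $n$ or on the scale $\varepsilon$ introduced below.

*Building block.* Let $\chi$ be smooth, compactly supported in the open cube, and not identically zero on $E$. Put $A(x)=x+\eta\chi(x)v$, where $v$ is the first basis vector. For small $\eta>0$, the map $A$ is an $L_f$-Lipschitz diffeomorphism of the cube and preserves $E$. Its push-forward $A_*$ satisfies $A_*\mu\ne\mu$. We take $\eta$ small enough that $A_*^p\mu\le2^{-\alpha}C_\mu\,\mu$ for $p<T$.

Suppose that a signed measure $\sigma=(I-A_*)\sigma'$ is fixed by $A_*$. Then $p\sigma=\sigma'-A_*^p\sigma'$ is bounded in total variation as $p\to\infty$, so $\sigma=0$. By induction, $(I-A_*)^{T-1}\mu\ne0$. This measure does not charge the boundary. Hence some Lipschitz $\psi$, compactly supported in the open cube, satisfies
$$a:=2^{1-T}\int\psi\ d\big[(I-A_*)^{T-1}\mu\big]>0 .$$

*Priors.* Let $1/\varepsilon$ be an odd integer with $\varepsilon\sim c_1n^{-\gamma}$, where $c_1$ is chosen last. Cut $\mathcal X$ into cubes of side $\varepsilon$, and call *cells* the $\varepsilon^{-\alpha}$ cubes that meet $E$. Let $\theta_Q$ be the homothety of ratio $1/\varepsilon$ that maps the cell $Q$ onto $\mathcal X$.

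Under $\mathbb P_\pm$, each cell independently receives signs $s_{Q,0},\dots,s_{Q,T-1}$, uniform subject to having product $\pm1$. For $t\le T-2$, let $f(\cdot,u_t)=\theta_Q^{-1}\circ A\circ\theta_Q$ on the cells with $s_{Q,t}=-1$. In all other cases, let $f(x,u)=x$. These maps are $L_f$-Lipschitz, and Assumption 3.15 holds.

All rewards vanish except
$$\rho(x,u_{T-1})=c_0\Big(\varepsilon\sum_Qs_{Q,T-1}\psi(\theta_Qx)+\zeta(x)\Big),$$
where
$$\zeta(x)=\sum_{j\ge0}2^{-j/4}\sum_{p\in\tau_j\mathbb Z^d}\xi_{j,p}\,(\tau_j-\|x-p\|)_+,\qquad\tau_j=2^{-j}n^{-1/d}.$$
The $\xi_{j,p}$ are independent of each other and of the signs, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. At each scale, at most $2^d$ cones are nonzero at a given point. So a small constant $c_0>0$ makes the reward $L_\rho$-Lipschitz.

*The returns are separated.* Let $p_Q$ count the negative signs among $s_{Q,0},\dots,s_{Q,T-2}$. Under $\mathbb P_\pm$,
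$$\frac{\bar J}{c_0}=\pm\,\varepsilon^{1+\alpha}\sum_Q(-1)^{p_Q}\int\psi\,d(A_*^{p_Q}\mu)+\int\zeta\,d\mu_{T-1}.$$
By the binomial formula, the first term has mean $\pm a\varepsilon$. Its variance is $O(\varepsilon^{2+\alpha})$.

The second term is centred. At scale $j$, the integrals of the cones against $\mu_{T-1}$ are each at most $C_\mu\tau_j^{1+\alpha}$, and they sum to at most $2^d\tau_j$. Its variance is therefore $O(n^{-(2+\alpha)/d})$.

Since $dT>\alpha$, we have $d\gamma<1+\alpha/2$, so both variances are $o(\varepsilon^2)$. Thus $\mathbb P_\pm(\pm\bar J\ge c_0a\varepsilon/2)\to1$.

*The observations are close in law.* Condition on all sampled states. Call a cell *exposed* if it contains a sampled state for each of $u_0,\dots,u_{T-2}$. In each unexposed cell, flip the sign of the first of these stages that has no sampled state there. In each exposed cell, flip $s_{Q,T-1}$. This maps $\mathbb P_+$ to $\mathbb P_-$. The only observations that change are the rewards of action $u_{T-1}$ at states $x^l$ in exposed cells, each by at most $C\varepsilon$.

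For a state $x^l$ sampled with $u_{T-1}$, let $R_l$ be its distance to the nearest other such state. Let $j_l$ be the least $j\ge0$ with $2\tau_j\le R_l$. The cone of scale $j_l$ whose centre is nearest to $x^l$ is at least $\tau_{j_l}/2$ at $x^l$, and vanishes at the other such states. So the change of reward at $x^l$ can be reproduced by shifting the coefficient of this cone by at most $C\varepsilon n^{1/d}2^{5j_l/4}$. Different states use different cones.

The square root of the density of $\xi_{j,p}$ has a derivative with squared $L^2$ norm $\pi^2/4$. A shift by $y$ therefore has squared Hellinger distance at most $\pi^2y^2/4$. Squared Hellinger distances are subadditive over independent coordinates, and they bound the squared total variation distance. Averaging over the signs and the sampled states, the total variation distance between the two laws of the sample satisfies
$$\mathrm{TV}^2\le C\varepsilon^2n^{2/d}\ \mathbb E\sum_{l:\,u^l=u_{T-1}}\mathbb I\{x^l\text{ is in an exposed cell}\}\,2^{5j_l/2}.$$

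Given $x^l$, for $j\ge1$, we have $\mathbb P(j_l\ge j)\le n(8\tau_j)^d=8^d2^{-jd}$. Since $d\ge3$, the conditional mean of $2^{5j_l/2}$ is bounded. Exposure depends only on the samples of the other actions, and $x^l$ lies in an exposed cell with probability at most $\varepsilon^{d-\alpha}(n\varepsilon^d)^{T-1}$. Therefore
$$\mathrm{TV}^2\le C\varepsilon^{dT+2-\alpha}\,n^{T+2/d}=C(\varepsilon n^\gamma)^{dT+2-\alpha}.$$
For small $c_1$ and large $n$, this gives $\mathrm{TV}\le1/4$. Then $\mathbb P_+(\hat J\le0)+\mathbb P_-(\hat J>0)\ge3/4$ for every estimator $\hat J$. Under one of the priors, the error is at least $c_0a\varepsilon/2$ with probability at least $3/8-o(1)$. ∎

We do not settle whether the exponent $\gamma$ is optimal for $d\le2$.

## 4 Continuous action space and closed-loop control policy

Now $\mathcal U$ is a Borel subset of a separable normed space, and the actions are $u_t=h(t,x_t)$ for a known policy $h$. Pairs $z=(x,u)$ carry the norm $\|x\|+\|u\|$. Put
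$$G_i(z)=\big(f(z),h(i+1,f(z))\big),\qquad G_{i,t}=G_{t-1}\circ\cdots\circ G_i,$$
with $G_{t,t}$ the identity.

**Assumption 4.1 (Lipschitz continuity).** The maps $f$, $\rho$, $h(t,\cdot)$ and $G_{i,t}$ have known Lipschitz constants $L_f$, $L_\rho$, $L_h$ and $\Lambda_{t-i}$.

The choice $\Lambda_j=(L_f(1+L_h))^j$ is always valid. Geometric forgetting does not require $L_f(1+L_h)<1$. If the $j$-step closed-loop state maps are $M'\lambda^j$-Lipschitz, one may take $\Lambda_j=M\lambda^j$ with $M=\max(1,M'L_f(1+L_h)/\lambda)$.

**Assumption 4.2 (Random sample).** There are $n$ transitions in all. The pairs $z^l=(x^l,u^l)$ are independent, with a known $d$-regular law $\nu$ on $\mathcal X\times\mathcal U$.

### 4.1 Kernel-based policy evaluation

Split the sample into $\mathcal P$ and folds of size $m$, as in Section 3.1. The pilot starts at $\hat z_0=(x_0,h(0,x_0))$. At time $t$ it selects the pair $z^l$ of $\mathcal P$ nearest to $\hat z_t$, and sets $\hat r_t=r^l$ and $\hat z_{t+1}=(y^l,h(t+1,y^l))$. For $l\in\mathcal F_j$, put
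$$w_l(z)=\frac{\mathbb I\{\|z^l-z\|\le a_j\}}{m\,\nu(B(z,a_j))}.$$

**Definition 4.3 (Corrected kernel-based estimator).** With $s=\max(0,t-k+1)$, put
$$g_{t,t}(z)=\sum_{l\in\mathcal F_0}w_l(z)(r^l-\hat r_t),\qquad g_{i,t}(z)=\sum_{l\in\mathcal F_{t-i}}w_l(z)\,g_{i+1,t}\big(y^l,h(i+1,y^l)\big)\quad(s\le i<t).$$
The estimator is $\mathfrak K^h(x_0)=\sum_t(\hat r_t+g_{s,t}(\hat z_s))$. The spread $N$ is defined by
$$T^2/N=\#\{(t,t'):\|\hat z_t-\hat z_{t'}\|\le4Sb\}.$$

**Theorem 4.4 (Bounds on the return of $h$).** Theorems 3.10, 3.11 and 3.16 hold for $\mathfrak K^h$, with Assumptions 4.1 and 4.2 in place of Assumptions 3.1 and 3.2. The constant in Theorem 3.16 then also depends on $L_h$.

**Proof.** The pairs $z_t=(x_t,u_t)$ follow $z_{t+1}=G_t(z_t)$ and earn $\rho(z_t)$. Transition $l$ reveals $\rho(z^l)$, and it reveals $G_i(z^l)=(y^l,h(i+1,y^l))$ for every $i$. Definition 4.3 is thus Definition 3.6 for a system with state $z$, a single action, and time-varying dynamics.

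Lemma 3.4 holds with $G_{i,t}$ in place of $F_{i,t}$, since $G_{i-1,t}=G_{i,t}\circ G_{i-1}$. Lemmas 3.7 and 3.8 use only that lemma, the independence of the transitions, the regularity of $\nu$, and the fact that a chain uses each fold at most once. They therefore hold unchanged, and so do the proofs of Theorems 3.10 and 3.11.

For Theorem 3.16, a ball in $\mathcal X\times\mathcal U$ projects into a ball of the same radius in $\mathcal X$. Assumption 3.15 for $x_t$ thus implies the same condition for $z_t$. ∎

### 4.2 Optimality of the bounds

**Theorem 4.5 (Lower bound with continuous actions).** Let $\mathcal X=[0,\frac12]^{d_{\mathcal X}}$ and $\mathcal U=[0,\frac12]^{d_{\mathcal U}}$ carry the maximum norms. Let $\nu$ be uniform, $d=d_{\mathcal X}+d_{\mathcal U}$, and $x_0$ the centre of $\mathcal X$. Let $0<\lambda<1$ and $T\ge\kappa(T)+2$. Suppose that $h(t,\cdot)\equiv u_t$, where the $u_t$ are at pairwise distances at least $n^{-1/d}$. Then the conclusion of Theorem 3.12 holds with $P=T$.

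**Proof.** In the proof of Theorem 3.12, replace each cone $(r-\|x-p\|)_+$ attached to the action $u_t$ by $(r-\|x-p\|-\|u-u_t\|)_+$. Define $f-x_0$ and $\rho$ as the sums of the resulting terms over all $t$. Any two centres are at least the sum of their radii apart, so the Lipschitz constants and the trajectory are unchanged.

The sets on which the $k$ functions of a block are nonzero are disjoint, and the $i$-th has measure at most $2(4r_i)^d\le\lambda^{di}/n$. A union bound over $k$-tuples of distinct transitions shows that a block is exposed with probability at most $\lambda^{dk(k+1)/2}$. The rest of the proof is the same. ∎

If the actions of such a policy are more than $4Sb$ apart, then $N=T$. Theorems 4.4 and 4.5 then agree up to logarithmic factors.

## References

[1] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Computing bounds for kernel-based policy evaluation in reinforcement learning. Technical report, University of Liège, 2010.

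[2] D. Ormoneit and S. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49:161–178, 2002.

[3] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Inferring bounds on the performance of a control policy from a sample of trajectories. *IEEE ADPRL*, 2009.

[4] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

[5] R. Fonteneau, D. Ernst, B. Boigelot and Q. Louveaux. Min max generalization for two-stage deterministic batch mode reinforcement learning: relaxation schemes. arXiv:1202.5298, 2012.

[6] Z. Tang, Y. Feng, N. Zhang, J. Peng and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392, 2020.

[7] K. Asadi, D. Misra and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

[8] C. M. Cassel, C. E. Särndal and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63:615–620, 1976.

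[9] N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

[10] N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *Journal of Complexity*, 31:502–516, 2015.

[11] R. Leluc, F. Portier, J. Segers and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli*, 2025.

[12] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421, 2008.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
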